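# A Recursive Proof of the Validity of Optimal Assignment Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal assignment kernels compare two sets by the weight of a best pairing of their elements. Kriege, Giscard and Wilson proved that, for a strong base kernel, this weight is a histogram intersection and is therefore positive semidefinite. We give a simpler proof. Once the two sets may differ in size, the optimal weight satisfies a recursion: a constant can be subtracted from the base kernel, after which the problem falls apart into independent blocks. The histogram formula and positive semidefiniteness each follow by a short induction. No optimal assignment has to be constructed, improved by exchanges or certified by a bound.

## 1 Introduction

Structured objects such as graphs are often compared by pairing up their parts. Let $k:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$ measure the similarity of parts. For finite $X,Y\subseteq\mathcal X$, the *optimal assignment kernel* with *base kernel* $k$ is

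$$K^k(X,Y)=\max_M\sum_{(x,y)\in M}k(x,y),\tag{1}$$

where $M$ ranges over the matchings between $X$ and $Y$. Despite its name, this function can fail to be positive semidefinite (p.s.d.), even when $k$ is p.s.d. [12].

The main result of Kriege, Giscard and Wilson [6, Theorem 2 and Corollary 1] concerns *strong* base kernels, which they represent by weighted trees. For these, $K^k$ on sets of a fixed size equals the intersection of two histograms indexed by the tree, and it is p.s.d. The purpose of this note is to prove their result with less work.

**Related work.** Fröhlich et al. [2] introduced optimal assignment kernels, already allowing arguments of different sizes. Vert [12] showed that they can be indefinite. He also noted that a constant base kernel yields the minimum of the two sizes, which is p.s.d. This will be our base case. Sums of histogram intersections over nested cells go back at least to the pyramid match kernel [3].

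The proof in [6] builds a tree by inserting one leaf at a time and expands the weight of an assignment over the vertices of that tree. It bounds the number of pairs below each vertex, and then constructs a greedy assignment that meets all these bounds at once. Positive semidefiniteness is finally taken from the literature on histogram intersection.

The analogous formula for transport costs on a tree has several proofs. Evans and Matsen [1] use duality. Kloeckner [4] uses cyclical monotonicity, and Kriege et al. [5] use an exchange of two pairs, to determine how often an optimal solution crosses each edge. Mathey-Prevot and Valette [10] give one proof through Lipschitz-free spaces and another by a bound and a construction attaining it. The latter pattern also appears in the recent proof in [8, Appendix B]. The greedy argument of [6] and the exchange argument of [5] are the simplest earlier proofs known to us.

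Our ingredients are classical. Subtracting constants from the weights is a basic step of the Hungarian method [7]. Lemma 1 below is the block decomposition that Nabben and Varga [11] used for the strictly ultrametric matrices of Martínez, Michon and San Martín [9]. We have not found the ingredients combined in this way, and we claim only the resulting proof.

**Our contribution.** The elementary proofs above must all show that a single assignment does as well as possible at every vertex or edge of a tree simultaneously. We remove this step by working only with optimal *values*. Our one fact about matchings, Lemma 2, involves neither trees nor strong kernels and rests on two observations:

- matchings of maximum size all have the same number of pairs;
- pairs of weight zero can be discarded.

The histogram formula is this lemma iterated (Theorem 1). Positive semidefiniteness follows from the same lemma without any tree or histogram (Theorem 2). Both theorems hold for arbitrary domains and for finite sets of any sizes, with no padding by dummy objects. The proofs use no cited result.

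## 2 Preliminaries

A *matching* between finite sets $X$ and $Y$ is a subset of $X\times Y$ in which no two pairs have the same first component or the same second component. An element of $X\cap Y$ may thus be used once on each side. A matching is *full* if it has $\min\{|X|,|Y|\}$ pairs.

Every matching extends to a full one. Since weights are non-negative, the maximum in Eq. (1) may therefore be taken over full matchings only. For $|X|=|Y|$ these are the bijections, so $K^k$ then coincides with the kernel $K^k_{\mathfrak B}$ of [6].

A symmetric real function of two arguments is a *valid kernel* if all its finite Gram matrices are p.s.d. It is immediate that validity is preserved by non-negative linear combinations and by applying the same map to both arguments. The function $\min\{|X|,|Y|\}$ is a valid kernel on finite sets, because for real $\alpha_i$

$$\sum_{i,j}\alpha_i\alpha_j\min\{|X_i|,|X_j|\}=\sum_{s\ge1}\Big(\sum_{i:\,|X_i|\ge s}\alpha_i\Big)^2\ge0.\tag{2}$$

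In a rooted tree, a *leaf* is a vertex without children and every vertex counts as its own ancestor. We write $p(v)$ for the parent of a non-root vertex $v$, and $\mathrm{LCA}(x,y)$ for the lowest common ancestor of $x$ and $y$.

## 3 Strong kernels and their blocks

We recall two notions from [6], beginning with the condition on the base kernel.

**Definition 1 (Strong Kernel).** A symmetric function $k:\mathcal X\times\mathcal X\to\mathbb R_{\ge0}$ is *strong* if all $x,y,z\in\mathcal X$ satisfy $k(x,y)\ge\min\{k(x,z),k(z,y)\}$.

Symmetry is implicit in [6]. A strong kernel stays strong when it is restricted to a subset, and when a constant $c$ with $k\ge c$ is subtracted from it. The only further property we need is that it splits at its smallest value.

**Lemma 1.** *Let $k$ be a non-constant strong kernel on a finite set $\mathcal X$, with minimum value $c$. Then $\mathcal X$ has a partition into non-empty blocks $A_1,A_2$ such that $k(x,y)=c$ whenever $x$ and $y$ lie in different blocks.*

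*Proof.* Choose $a,b$ with $k(a,b)>c$, and put $A_1=\{x:k(a,x)>c\}$ and $A_2=\mathcal X\setminus A_1$. Then $b\in A_1$. For $x,y\in A_1$ we have $k(x,y)\ge\min\{k(x,a),k(a,y)\}>c$. Since the value $c$ is attained, $A_2$ is non-empty. For $x\in A_1$ and $y\in A_2$,

$$c=k(a,y)\ge\min\{k(a,x),k(x,y)\},$$

and $k(a,x)>c$ forces $k(x,y)=c$. ∎

The second notion is needed to state the histogram formula.

**Definition 2 (Hierarchy).** A *hierarchy* $(T,w)$ on $\mathcal X$ consists of a rooted tree $T$ with leaf set $\mathcal X$ and weights $w:V(T)\to\mathbb R_{\ge0}$ that do not decrease from parent to child. It *induces* the function $k(x,y)=w(\mathrm{LCA}(x,y))$. Its *additive weights* are $\omega(r)=w(r)$ at the root $r$ and $\omega(v)=w(v)-w(p(v))$ elsewhere.

Lemma 1 also gives the equivalence of the two notions [6, Theorem 1]. The proofs in Section 4 do not depend on this equivalence. We include it to show that the histogram formula applies to every strong kernel, after restriction to the finite set $X\cup Y$ if necessary.

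**Proposition 1.** *On a finite non-empty set, the strong kernels are exactly the functions induced by hierarchies.*

*Proof.* Let $k$ be strong with minimum $c$, and use induction on $|\mathcal X|$. If $k$ is constant, take a star with all weights $c$. Otherwise take hierarchies inducing $k-c$ on the two blocks of Lemma 1, add $c$ to all their weights, and attach them to a new root of weight $c$.

Conversely, let $(T,w)$ induce $k$. Both $\mathrm{LCA}(x,z)$ and $\mathrm{LCA}(z,y)$ are ancestors of $z$. The one nearer the root is thus a common ancestor of $x$ and $y$, so its weight is at most $k(x,y)$. ∎

## 4 Valid kernels from a recursion

The following identity is all we need to know about matchings.

**Lemma 2.** *Let $c\ge0$ and let $\mathcal X$ be partitioned into blocks $A_1,\dots,A_m$. Suppose that $k(x,y)\ge c$ for all $x,y$, with equality whenever $x$ and $y$ lie in different blocks. Then, for all finite $X,Y\subseteq\mathcal X$,*

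$$K^k(X,Y)=c\min\{|X|,|Y|\}+\sum_{i=1}^mK^{k-c}(X\cap A_i,\,Y\cap A_i).\tag{3}$$

*Proof.* Both $k$ and $k-c$ are non-negative, so both may be maximized over full matchings. These all have $\min\{|X|,|Y|\}$ pairs, whence

$$K^k(X,Y)=c\min\{|X|,|Y|\}+K^{k-c}(X,Y).$$

Under $k-c$, pairs joining different blocks have weight zero and can be discarded. A matching without such pairs is an independent choice of one matching in each block, so $K^{k-c}(X,Y)$ is the sum of the maxima over the blocks. ∎

The sets $X\cap A_i$ and $Y\cap A_i$ can differ in size even when $|X|=|Y|$. This is why we work with matchings: the recursion is not available for bijections alone.

Given a hierarchy, let $X_v$ be the set of elements of $X$ that have $v$ as an ancestor. The *histogram* $H^k(X)$ has entries $\omega(v)\,|X_v|$ for $v\in V(T)$. The *histogram intersection kernel* is $K_\sqcap(\mathbf g,\mathbf h)=\sum_v\min\{g_v,h_v\}$.

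**Theorem 1.** *Let $(T,w)$ be any hierarchy on $\mathcal X$ inducing $k$. Then, for all finite $X,Y\subseteq\mathcal X$,*

$$K^k(X,Y)=\sum_{v\in V(T)}\omega(v)\min\{|X_v|,|Y_v|\}=K_\sqcap\big(H^k(X),H^k(Y)\big).\tag{4}$$

*Proof.* The second equality holds because $\omega\ge0$. In the first, only the ancestors of elements of $X\cup Y$ matter, so we may take $T$ finite and use induction on its height. If $T$ is a single vertex $r$, both sides are $w(r)\min\{|X|,|Y|\}$.

Otherwise let $T_1,\dots,T_m$ be the subtrees rooted at the children of the root $r$, with leaf sets $A_1,\dots,A_m$. Put $c=w(r)$. Then $k\ge c$, and leaves in different blocks have lowest common ancestor $r$, so Lemma 2 applies. The first term of Eq. (3) is the term $v=r$ of Eq. (4). On $A_i$, the function $k-c$ is induced by $(T_i,w-c)$, whose additive weights are again $\omega$. By induction, the $i$-th summand of Eq. (3) supplies the terms $v\in V(T_i)$. ∎

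Validity can now be read off from Proposition 1 and Eqs. (2) and (4). It also follows straight from the recursion, with no hierarchy at all.

**Theorem 2.** *If $k$ is a strong kernel on any set $\mathcal X$, then $K^k$ is a valid kernel on the finite subsets of $\mathcal X$.*

*Proof.* A Gram matrix involves finitely many finite sets, so we may take $\mathcal X$ finite and use induction on $|\mathcal X|$. If $k$ is a constant $c$, then $K^k(X,Y)=c\min\{|X|,|Y|\}$, which is valid by Eq. (2).

Otherwise Lemmas 1 and 2 give Eq. (3) with two blocks smaller than $\mathcal X$, on each of which $k-c$ is strong. Neither $c$ nor the blocks depend on $X$ and $Y$. The first term is valid by Eq. (2) and the other two are valid by induction. Hence so is their sum. ∎

Restricted to sets of a common size $n$, Theorems 1 and 2 are Theorem 2 and Corollary 1 of [6].

The computational consequence is unchanged. For finite $T$, the counts $|X_v|$ and $|Y_v|$ are obtained by summing over children, so Eq. (4) takes $O(|V(T)|)$ arithmetic operations. This is $O(|X|+|Y|)$ for a hierarchy on $X\cup Y$ whose inner vertices all have at least two children.

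## 5 Graph kernels from the recursion

We check that the main application in [6] is covered. Let $\tau_0,\dots,\tau_h$ be colourings of the vertices of a finite collection of graphs, each refining its predecessor, as produced by Weisfeiler-Lehman refinement. Let $k(u,v)$ be the number of indices $i$ with $\tau_i(u)=\tau_i(v)$.

Form a tree with a root of weight $0$, a vertex of weight $i+1$ for each colour class of $\tau_i$, and the graph vertices as leaves of weight $h+1$. Join consecutive levels by containment. This hierarchy induces $k$, so $k$ is strong. By Theorems 1 and 2,

$$K^k\big(V(G),V(G')\big)=\sum_{i=0}^h\ \sum_{C\text{ colour class of }\tau_i}\min\{|V(G)\cap C|,\,|V(G')\cap C|\}$$

is a valid kernel, whether or not $G$ and $G'$ have the same order. This is the Weisfeiler-Lehman optimal assignment kernel.

## 6 Conclusions

A strong kernel on a finite set is assembled from constant kernels by two operations: placing blocks side by side with similarity zero between them, and adding a non-negative constant. The first adds up the assignment kernels of the blocks. The second adds a multiple of $\min\{|X|,|Y|\}$. These two facts account for both the histogram formula and the validity of the kernel.
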